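# A self-tuning minimax Kalman filtering approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider state estimation when the state model is trusted and the observation model lies in a Kullback-Leibler ambiguity set of unknown tolerance. For an observable linear Gaussian plant with invertible state matrix and nondegenerate noises, we construct a recursive filter which needs the horizon $N$ and an upper bound $\bar c$, but not the tolerance. Under an explicit condition on $\bar c$, its worst case average error is within $O(\ln^2N/N)$ of the minimax value for all tolerances in $[0,\bar c]$ at once. The condition holds for every $\bar c$ if the plant has no stable mode, and for small $\bar c$ in general. For stable plants, with the tolerance bounding the average divergence, we prove that no filter has this property when $\bar c$ is large.

*Keywords:* Robust Kalman filtering; Kullback-Leibler divergence; Minimax game; Adaptive filtering.

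## 1. Introduction

A minimax filter protects the estimate against all the models in a ball about the nominal one. The game has been posed one step at a time, with the Kullback-Leibler (KL) divergence [2] or the Wasserstein distance [3], and over a whole horizon, for filtering and for control [4–7]. Yi and Zorzi [1] argued that in many applications only the sensor is doubtful, and introduced a KL ball for the observation model alone.

All these designs require the radius of the ball, called the tolerance, which is seldom known. A small value leaves the filter exposed, and a large one wastes a good sensor. The remedy described in [1, Section 2] is to select the tolerance that best predicts the observed outputs. However, those outputs come from the sensor under suspicion, and the state error is never observed. It is therefore unclear whether a filter can tune itself and keep its minimax guarantee.

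The cost of an unknown radius has been studied for static problems in robust statistics [8] and robust optimization [9]. Our criterion is the one called adversarial regret in [9]. The nonlinear filters in [10] optimize the nominal error subject to one prescribed $H_\infty$ bound. For Gaussian data from an unknown plant, the output can be predicted with polylogarithmic regret [11], whereas state estimation has linear regret [12]. These works do not provide a filter that is minimax for a range of tolerances.

In this paper we construct such a filter for observable plants with invertible state matrix. The actual sensor may be nonlinear, non-Gaussian, time-varying and dependent on the whole past.

- If an upper bound $\bar c$ on the tolerance satisfies the explicit condition (12), the filter is minimax up to $O(\ln^2N/N)$ for every tolerance in $[0,\bar c]$. In particular, it matches the Kalman filter on the nominal sensor up to the same remainder.
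- The condition holds for every $\bar c$ if the plant has no stable mode, as in constant velocity and constant acceleration tracking. For the other plants it holds at least for small $\bar c$.
- For stable plants a condition of the same form is necessary for any filter, when the tolerance bounds the average divergence. For a scalar plant with pole $a$, the two thresholds differ by the factor $a^2$.

The filter combines a bank of filters [13] by exponential weights [14]. As in universal filtering [15], the unobserved error is replaced by an observable score. Here the score comes from a backward observer, an object familiar from smoothing [16], and is accumulated as in temporal difference learning [17]. The sensor can bias this score. The new ingredient is a feedback correction to the measurements of each member of the bank, which cancels that bias in the worst case bound.

Section 2 states the problem and Section 3 computes the benchmark. Section 4 defines the filter, Section 5 proves its stability and Section 6 contains the main theorem. Section 7 gives the converse, Section 8 some examples and Section 9 the conclusions.

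*Notation:* $|x|$ is the Euclidean norm, $|x|_W^2=x^*Wx$, and $\|\cdot\|_F$ is the Frobenius norm. For sequences of length $N$, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_1$ are the $\ell^2$ inner product, the $\ell^2$ norm and the $\ell^1$ norm. We set $f^{>B}_t=f_t\mathbf 1\{|f_t|>B\}$. The $H_\infty$ norm of a system $T$ is $\|T\|_\infty$. A family of matrices is uniformly stable if its powers obey a common geometrically decaying bound. The letter $K$ denotes positive constants, possibly different at each occurrence, which depend only on the nominal model, on $\bar c$ and on the matrix $Y$ in (13).

## 2. Problem formulation

The state and the observations obey
$$x_{t+1}=Ax_t+w_t,\tag{1}$$
$$y_t=Cx_t+v_t,\tag{2}$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. Let $X_t=\{x_0\ldots x_t\}$ and $Y_t=\{y_0\ldots y_t\}$. The state model is exact: $x_0\sim\mathcal N(0,\Pi_0)$, and $w_t\sim\mathcal N(0,Q)$ is independent of $(X_t,Y_t)$. **Throughout, $Q>0$, $\Pi_0>0$, $A$ is invertible and $(A,C)$ is observable.**

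After rescaling the output, the nominal observation density is $\psi_t(y_t|x_t)\sim\mathcal N(Cx_t,I)$. An actual model is any sequence of conditional densities $\tilde\psi_t(y_t|X_t,Y_{t-1})$. Expectations refer to the actual model. Its mismatch over the horizon is
$$\mathcal D=\frac1N\sum_{t=0}^{N-1}\mathcal D_t,\qquad \mathcal D_t=\mathbb E\ln\frac{\tilde\psi_t}{\psi_t},\tag{3}$$
so that $N\mathcal D$ is the KL divergence between the actual and nominal joint laws. We denote by $\mathcal B_N(c)$ the set of models with $\mathcal D\le c$.

A filter is a sequence of measurable estimates $\hat x_t(Y_t)$. Its error and the minimax value are
$$J_N=\frac1N\sum_{t=0}^{N-1}\mathbb E|x_t-\hat x_t|^2,\qquad J_N^\star(c)=\inf_{\hat x}\ \sup_{\mathcal B_N(c)}J_N.\tag{4}$$

**Problem 1.** Design one filter whose worst case error on $\mathcal B_N(c)$ is asymptotically $J_N^\star(c)$ for every $c\in[0,\bar c]$.

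The ambiguity set in [1] bounds the divergence at each step, conditionally on $Y_{t-1}$. We call it the *conditional ball*, and it is contained in $\mathcal B_N(c)$. Note that the maximizer in [1] is normalized jointly in $(x_t,y_t)$, while here $\tilde\psi_t$ integrates to one for every past. The benchmark below is therefore different from the update-resilient filter of [1].

## 3. Minimax filter with known tolerance

We obtain the benchmark from a convex program over Gaussian covariances, following the standard route of [3,5,6].

Given $\Sigma>0$, let $(e,v)\sim\mathcal N(0,\Sigma)$ and $z=Ce+v$. Let $P$ be the covariance of $e$. Write $\mathbb E[e|z]=Lz$ and $\mathbb E[v|e]=Fe$, and let $V$ and $O$ be the covariances of $e-Lz$ and $v-Fe$. Put $D(\Sigma)=\frac12(\mathbb E|v|^2-m-\ln\det O)$ and
$$\mathcal V(c)=\max\{\operatorname{tr}V:\ \Sigma>0,\ D(\Sigma)\le c,\ P\le AVA^\top+Q\}.\tag{5}$$
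The Schur complements $V$ and $O$ are concave and nondecreasing in $\Sigma$, so this program is convex.

**Lemma 2.** *The function $\mathcal V$ is continuous, concave and nondecreasing on $[0,\infty)$. For each $c$ there is a maximizer $\Sigma_c$ with $P=AVA^\top+Q$. For $c>0$ there are $\tau\ge0$ and $\Omega\ge0$ such that $2\tau$ is a supergradient of $\mathcal V$ at $c$ and, for all vectors $e,v$, with $e^+=e-L(Ce+v)$,*
$$|e^+|^2+|Ae^+|_\Omega^2-|e|_\Omega^2=\tau\big(|v|^2-|v-Fe|^2_{O^{-1}}\big).\tag{6}$$
*Moreover,*
$$\mathcal V(c)=\operatorname{tr}(\Omega Q)+\tau\ln\det O+2\tau c.\tag{7}$$

*Proof.* Enlarging the block $P$ of a feasible $\Sigma$ to $AVA^\top+Q$ cannot decrease $V$ or $O$, and thus preserves feasibility. We may therefore assume $P\ge Q$.

Let $U=\mathbb E[vv^\top]$. Since $O\le U$, the constraint $D\le c$ bounds $U$ from above and $\det O$ from below. Choose $L'$ such that $A'=A(I-L'C)$ is stable. For every $\epsilon>0$,
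$$P\le(1+\epsilon)A'PA'^\top+(1+\epsilon^{-1})AL'UL'^\top A^\top+Q,$$
and a small $\epsilon$ shows that $P$ is bounded. As $\det\Sigma=\det P\det O$, these feasible points form a compact set of positive definite matrices. This gives attainment and continuity at $c=0$. Concavity follows from convexity of the program. A maximizer with the largest $\operatorname{tr}P$ satisfies $P=AVA^\top+Q$.

For $c>0$ the point $\operatorname{diag}(Q/2,I)$ is strictly feasible. Hence $\Sigma_c$ maximizes a Lagrangian
$$\operatorname{tr}V+\operatorname{tr}\big(\Omega(AVA^\top+Q-P)\big)-2\tau(D-c),$$
where $2\tau$ is a supergradient and $\tau(D-c)=0$. In the rank one direction generated by a vector $(e,v)$, the derivatives of $P$, $V$ and $O$ are $ee^\top$, $e^+e^{+\top}$ and $(v-Fe)(v-Fe)^\top$. Stationarity is then exactly (6). Averaging (6) under $\mathcal N(0,\Sigma_c)$ gives (7). ∎

We fix one such solution for each $c$ and write $L_c,\tau_c$ when needed. By concavity, $\tau_c$ is nonincreasing. The value $\mathcal V(0)$ is the steady state Kalman error. Let $T_c$ be the linear filter
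$$\hat x_t=A\hat x_{t-1}+L_c(y_t-CA\hat x_{t-1}),\qquad \hat x_{-1}=0.\tag{8}$$

**Lemma 3.** *Fix $\bar c>0$. For $c\in(0,\bar c]$ the following hold.*

*(a) The matrices $\Sigma_c$, $\Sigma_c^{-1}$ and $\Omega$ are uniformly bounded. The matrices $A(I-LC)$ and $\tilde A=A(I-L(C+F))$ are uniformly stable.*

*(b) $\|T_c\|_\infty^2\le\tau_c$, with strict inequality if $\tau_c>0$.*

*(c) $\tau_c\le K/\sqrt c$, and $\tau_c\to\infty$ as $c\to0$. In particular,*
$$\mathcal V(c')-\mathcal V(c)\le K(\sqrt{c'}-\sqrt c),\qquad 0\le c\le c'\le\bar c.\tag{9}$$

*Proof.* (a) The bounds on $\Sigma_c^{\pm1}$ follow from the compactness above. We have $P\ge\tilde AP\tilde A^\top+Q$, so $\tilde A$ is uniformly stable. Taking $v=Fe$ in (6) gives $|e|_\Omega^2\le K|e|^2+|\tilde Ae|_\Omega^2$, and iterating bounds $\Omega$. Taking $v=0$ gives $|e^+|^2+|Ae^+|^2_\Omega\le|e|_\Omega^2$. Thus $\sum_k|(A(I-LC))^ke|^2\le K|e|^2$, which implies uniform stability.

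(b) Identity (6) extends to complex vectors. Given $|\omega|=1$ and $v\ne0$, let $e$ solve $\omega e=Ae^+$. Then $e^+=-T_c(\omega)v$ and
$$|T_c(\omega)v|^2=\tau\big(|v|^2-|v-Fe|_{O^{-1}}^2\big).$$
If $v=Fe$, then $\omega e=\tilde Ae$, which forces $e=0$ and $v=0$. Hence $v\neq Fe$, and (b) follows.

(c) Put $W=I+A^\top\Omega A$. Comparing coefficients in (6) gives
$$\tau(I-O^{-1})=L^\top WL,\qquad \tau O^{-1}F=-L^\top W(I-LC).$$
If $\tau>0$, then $F$ and $O-I$ have norm at most $K/\tau$, so
$$2c=\operatorname{tr}(FPF^\top)+\operatorname{tr}O-m-\ln\det O\le K/\tau^2.$$
Integrating the resulting bound on $\mathcal V'$ gives (9). As $c\to0$ we have $O\to I$ and $F\to0$, while $L$ stays away from zero because $P\ge Q$ and $C\ne0$. Since $W\ge I$, the first coefficient identity forces $\tau\to\infty$. ∎

We shall use the Gibbs variational inequality in the following form. If $\varphi_t(v)\ge0$ may also depend on $(X_t,Y_{t-1})$, then
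$$\mathbb E\big[\tfrac12|v_t|^2-\varphi_t(v_t)\big]\le\mathcal D_t+\mathbb E\ln\int(2\pi)^{-m/2}e^{-\varphi_t(v)}dv.\tag{10}$$
The choice $\varphi_t=|v|^2/4$ shows that $\mathbb E|v_t|^2<\infty$ whenever $\mathcal D_t<\infty$.

**Proposition 4.** *For $c\in(0,\bar c]$ and every model with $\mathcal D<\infty$, the filter (8) satisfies*
$$J_N\le\mathcal V(c)+2\tau_c(\mathcal D-c)+K/N.$$
*For $c\in[0,\bar c]$ there is a model in the conditional ball of radius $c$ under which every filter has $J_N\ge\mathcal V(c)-K/N$.*

*Proof.* Apply (6) to $e_t=x_t-A\hat x_{t-1}$ and $v_t$, and sum over $t$, using $\mathbb E|e_{t+1}|_\Omega^2=\mathbb E|Ae_t^+|_\Omega^2+\operatorname{tr}(\Omega Q)$. The upper bound follows from (7) and from (10) with $\varphi_t=\frac12|v-Fe_t|^2_{O^{-1}}$.

For the lower bound, choose $\vartheta\in(0,1)$, independent of $c$, with $Q>\vartheta P$. Put $a_t=1-(1-\vartheta)^t$. Suppose that $e_t=x_t-\mathbb E[x_t|Y_{t-1}]$ is Gaussian and independent of $Y_{t-1}$, with covariance $\Pi_t>a_tP$. This is true at $t=0$. Draw $v_t$ given $e_t$ so that the pair is centered Gaussian with covariance
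$$a_t\Sigma_c+\operatorname{diag}\big(\Pi_t-a_tP,\ (1-a_t)I\big).$$
By convexity of $D$, the divergence given $Y_{t-1}$ is at most $a_tc$. The posterior covariance is at least $a_tV$, so
$$\Pi_{t+1}\ge a_tP+(1-a_t)Q>a_{t+1}P.$$
By induction, every filter has error at least $a_t\mathcal V(c)$ at time $t$. ∎

## 4. Self-tuning Kalman filter

Let $\mathcal S=\{\xi\in\mathbb R^n: A^k\xi\to0\}$ be the stable subspace, and define
$$\kappa=\max_{\xi\in\mathcal S\setminus\{0\}}\frac{\sum_{k\ge0}|A^k\xi|^2}{\sum_{k\ge1}|CA^k\xi|^2},\tag{11}$$
with $\kappa=0$ if $\mathcal S=\{0\}$. This is a generalized eigenvalue of two Gramians, and it is finite under our assumptions. Write $\bar\tau,\bar L,\bar T$ for $\tau_{\bar c},L_{\bar c},T_{\bar c}$. The condition on $\bar c$ is
$$\bar\tau>\kappa.\tag{12}$$
It allows us to build an observer that runs backward in time and amplifies sensor errors by less than $\sqrt{\bar\tau}$.

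**Lemma 5.** *If (12) holds, there is $Y>0$ such that*
$$A^\top(Y+\bar\tau C^\top C)A>Y+I.\tag{13}$$
*For such a $Y$, put*
$$G=\bar\tau A^{-1}(Y+\bar\tau C^\top C)^{-1}C^\top,\qquad \Phi=A^{-1}-GC.\tag{14}$$
*Then $\Phi$ is stable and $\gamma:=\|(zI-\Phi)^{-1}G\|_\infty<\sqrt{\bar\tau}$.*

*Proof.* Suppose that (13) is infeasible. Separation from the positive definite cone yields a nonzero $Z\ge0$ such that
$$\Xi:=Z-AZA^\top\ge0,\qquad \ell(Z):=\bar\tau\operatorname{tr}(CAZA^\top C^\top)-\operatorname{tr}Z\le0.$$
The matrices $A^kZ(A^k)^\top$ decrease to a limit $Z_\infty=AZ_\infty A^\top$. Thus $Z=Z_s+Z_\infty$, where $Z_s=\sum_{k\ge0}A^k\Xi(A^k)^\top$. Convergence of this series puts the range of $\Xi$ in $\mathcal S$. By (12), $\ell(Z_s)>0$ unless $Z_s=0$.

Now average (6), at $c=\bar c$, over $e\sim\mathcal N(0,Z_\infty)$ and $v=-Ce$. We get
$$\ell(Z_\infty)=\bar\tau\,\mathbb E|(C+F)e|^2_{O^{-1}}\ge0.$$
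If this vanishes, then $Z_\infty=\tilde AZ_\infty\tilde A^\top$, so $Z_\infty=0$. Hence $\ell(Z)>0$, a contradiction.

For the second claim, let $(e,v)\ne0$ and $e'=\Phi e-Gv$. Completing the square and using (13),
$$|e|_Y^2+\bar\tau|v|^2=|Ae'|^2_{Y+\bar\tau C^\top C}+|Ce+v|^2_{(\bar\tau^{-1}I+CY^{-1}C^\top)^{-1}}>|e'|_Y^2+|e'|^2.$$
Taking $v=0$ proves stability. Taking $e'=\omega e$ with $|\omega|=1$ proves the norm bound. ∎

By (14), the state satisfies
$$x_{t-1}=\Phi x_t+G(y_t-v_t)-A^{-1}w_{t-1}.\tag{15}$$
Put $\alpha=(1-\gamma^2/\bar\tau)/(2\|(zI-\Phi)^{-1}\|_\infty^2)$. Transposition preserves the $H_\infty$ norm. Hence, whenever $\pi_0=0$ and $\pi_{t+1}=\Phi^\top\pi_t+\zeta_t$,
$$\bar\tau^{-1}\|G^\top\pi\|^2+2\alpha\|\pi\|^2\le\|\zeta\|^2.\tag{16}$$

We use $M$ candidate tolerances $c_j=\bar c\,(j/M)^2$, $j=1\ldots M$, with gains $L_j$ and multipliers $\tau_j\ge\bar\tau$. Algorithm 1 has a threshold $B$ and a learning rate $\eta$. It starts from $p_0^j=1/M$ and $\bar x_{-1}=\delta_{-1}^j=\hat\delta_{-1}=\pi_0^j=0$.

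---

**Algorithm 1.** Self-tuning filter at time $t$

**Input:** $y_t$. **Output:** $\hat x_t=\bar x_t+\hat\delta_t$.

1. $r_t=y_t-CA\bar x_{t-1}$ and $\bar x_t=A\bar x_{t-1}+\bar Lr_t$
2. $\check r_t=r_t\mathbf 1\{|r_t|\le B\}$
3. $s_t^j=\tau_j^{-1}G^\top\pi_t^j$
4. $\delta_t^j=(I-L_jC)A\delta_{t-1}^j+(L_j-\bar L)\check r_t+L_js_t^j$
5. $\hat\delta_t=\sum_jp_t^j\delta_t^j$
6. $g_t=(\Phi\bar L+G)\check r_t+\Phi\hat\delta_t-\hat\delta_{t-1}$
7. $h_t^j=2g_t^\top\pi_t^j-\alpha|\pi_t^j|^2$ and $p_{t+1}^j=p_t^je^{\eta h_t^j}\big/\sum_ip_t^ie^{\eta h_t^i}$
8. $\pi_{t+1}^j=\Phi^\top\pi_t^j+\delta_t^j-\hat\delta_t$

---

As long as Step 2 discards nothing, the sequences $x^j=\bar x+\delta^j$ satisfy
$$x^j=T_{c_j}(y+s^j),\qquad g_t=\Phi\hat x_t+Gy_t-\hat x_{t-1}.\tag{17}$$
Each member of the bank is thus a minimax filter fed with corrected measurements. The vector $g_t$ is the residual of the combined estimate in the backward relation (15). Step 2 leaves very large residuals to the most cautious filter $\bar T$.

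A sensor could concentrate its errors near a single threshold, so we use several. Given an integer $\nu$, run Algorithm 1 with each of the pairs
$$B_i=2^{\nu+i}\sqrt{\ln N},\qquad \eta_i=\frac1{\nu B_i^2},\qquad i=1\ldots\nu,\tag{18}$$
and average the $\nu$ outputs. We call the result the *self-tuning robust Kalman filter* (ST-RKF). For a fixed plant it costs $O(\nu M)$ operations per step. The constants $K$ below never depend on $\nu$.

## 5. Filter stability

The next result is deterministic.

**Proposition 6.** *Assume (12). There is $\eta_0>0$, independent of $M$, $N$ and $B$, such that if $\eta B^2\le\eta_0$, then for every observation sequence and all $j,t$,*
$$|\delta_t^j|+|\pi_t^j|+|g_t|\le KB,\qquad 2\langle\pi^j,g\rangle\le\alpha\|\pi^j\|^2+\frac{\ln M}{\eta}.\tag{19}$$

*Proof.* Steps 3, 4 and 8 read
$$\delta^j=\mathcal R_j\check r+\mathcal L_j(\delta^j-\hat\delta),\tag{20}$$
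where $\mathcal R_j$ and $\mathcal L_j=\tau_j^{-1}T_{c_j}G^\top(zI-\Phi^\top)^{-1}$ are causal systems whose impulse responses obey a common geometric bound. By Lemmas 3 and 5, $\|\mathcal L_j\|_\infty\le\gamma/\sqrt{\bar\tau}<1$.

Consider the norm $\|f\|_{(t)}^2=\sum_{k\le t}\theta^{2(t-k)}|f_k|^2$. Passing to this norm multiplies the $k$-th impulse response coefficient by $\theta^{-k}$. So we can fix $\theta,\lambda\in(0,1)$ such that every $\mathcal L_j$ has gain at most $\lambda$ in it.

We argue by induction. Suppose that $\sum_j|p_{k+1}^j-p_k^j|\le\epsilon$ for $k<t$, with $\epsilon$ to be chosen. Put
$$U=\max_{j,\,k\le t}|\delta_k^j|,\qquad \tilde\delta=\sum_jp_t^j\delta^j,\qquad a^2=\sum_jp_t^j\|\delta^j\|_{(t)}^2.$$
Then $|\tilde\delta_k-\hat\delta_k|\le\epsilon(t-k)U$, so $\|\tilde\delta-\hat\delta\|_{(t)}\le K\epsilon U$. Moreover,
$$a^2=\|\tilde\delta\|_{(t)}^2+\sum_jp_t^j\|\delta^j-\tilde\delta\|_{(t)}^2.$$
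Thus (20) gives $a\le KB+\lambda(a+K\epsilon U)$, and consequently $\|\hat\delta\|_{(t)}\le K(B+\epsilon U)$.

Applying (20) to a single $j$ now gives $|\delta_t^j|\le K_1(B+\epsilon U)$, with $K_1$ independent of $\epsilon$. The same bound holds at earlier times. With $\epsilon=1/(2K_1)$ we obtain $U\le2K_1B$. The first bound in (19) follows up to time $t$, together with
$$|h_t^j|\le KB|\pi_t^j|\le KB^2.$$
For small $\eta_0$ we then have $|\eta h_t^j|\le1/4$ and $\sum_j|p_{t+1}^j-p_t^j|\le\epsilon$. This closes the induction.

For the second bound, put $\bar\pi_t=\sum_jp_t^j\pi_t^j$ and $\sigma_t^2=\sum_jp_t^j|\pi_t^j|^2$. Step 7 gives
$$p_t^j\le2p_{t+1}^j,\qquad |p_{t+1}^j-p_t^j|\le K\eta B\,p_t^j(|\pi_t^j|+\sigma_t).$$
Steps 5 and 8 give $\sum_jp_t^j\pi_{t+1}^j=\Phi^\top\bar\pi_t$. By the Cauchy-Schwarz inequality,
$$|\bar\pi_{t+1}-\Phi^\top\bar\pi_t|\le K\eta B\sigma_t\sigma_{t+1}.$$
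Since $\Phi$ is stable, $\|\bar\pi\|_1\le K\eta B\|\sigma\|^2$. Finally, $p_N^j\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$, so
$$\sum_{t<N}h_t^j-\frac{\ln M}\eta\le\sum_{t<N}\sum_ip_t^i\big(h_t^i+\eta(h_t^i)^2\big)\le KB\|\bar\pi\|_1+(K\eta B^2-\alpha)\|\sigma\|^2.$$
The right-hand side is nonpositive for small $\eta_0$. ∎

## 6. Worst case analysis

We now show that ST-RKF inherits the guarantee of Proposition 4 for all the candidates simultaneously.

**Theorem 7.** *Under the assumptions of Section 2, let $\bar c$ satisfy (12). There are $\nu$ and $K_\nu$, depending only on the nominal model, $\bar c$ and $Y$, such that for all $N\ge3$, $2\le M\le N$ and every actual model with $\mathcal D<\infty$, ST-RKF satisfies*
$$J_N\le\min_{1\le j\le M}\big\{\mathcal V(c_j)+2\tau_j(\mathcal D-c_j)\big\}+K_\nu\frac{\ln N\ln M}N.\tag{21}$$
*In particular, for $M=N$,*
$$\sup_{\mathcal B_N(c)}J_N\le J_N^\star(c)+K_\nu\frac{\ln^2N}N\qquad\text{for every }c\in[0,\bar c].\tag{22}$$
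*Inequality (22) also holds with the conditional ball in place of $\mathcal B_N(c)$ on both sides.*

*Proof.* Fix a candidate $j$ and drop its index. In Steps 1–4, $\hat x$ is the output of Algorithm 1 for one pair $(B,\eta)$ in (18). Put $w_{-1}=x_0$ and let $w=(w_{-1}\ldots w_{N-2})$.

By Lemma 3(b), $\beta=\frac12(1-\|\bar T\|_\infty^2/\bar\tau)$ lies in $(0,\frac12]$. Choose $b=K\sqrt{\ln N}$ so large that
$$\int_{|v|>b}(2\pi)^{-m/2}e^{-\beta|v|^2/2}dv\le N^{-2},\qquad \mathbb E\|w^{>b}\|^2\le1.$$
Take $\nu\ge1/\eta_0$ large enough that $B_0:=2^\nu\sqrt{\ln N}\ge b$.

*Step 1: separating the outliers.* Let $o=v^{>B}$, $v^\circ=v-o$ and $y^\circ=Cx+v^\circ$. Let $\bar x^\circ$ and $r^\circ$ be the estimate and the residual of $\bar T$ driven by $y^\circ$. These sequences serve only in the analysis. Define
$$d=x-\bar x^\circ-\hat\delta,\qquad \zeta=\delta-\hat\delta,\qquad f=r^\circ-\check r,\qquad e^+=x-T_{c_j}(y^\circ+s).$$
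The sequence $T_{c_j}(y^\circ+s)-\bar x^\circ$ obeys the recursion for $\delta$ with $r^\circ$ in place of $\check r$. Therefore
$$x-\hat x=d-\bar To,\qquad d-\zeta=e^++\mathcal Rf.$$

Call a sequence *moderate* if it is the sum of a sequence bounded by $KB$ and one of norm at most $K\|w^{>B}\|$. Call it *rare* if it is the output of a uniformly stable linear system with inputs $o$ and $r^{>B}$. By the Hölder and Young inequalities, the inner product of a moderate and a rare sequence is at most $K\Delta$ in absolute value, where
$$\Delta=B\big(\|o\|_1+\|r^{>B}\|_1\big)+\nu^{-1}\big(\|o\|^2+\|r^{>B}\|^2\big)+\nu\|w^{>B}\|^2.$$

The sequences $x-\bar x^\circ$, $r^\circ$ and $e^+$ are outputs of uniformly stable systems driven by $w$, $v^\circ$ and $s$. By Proposition 6, it follows that $d,e^+,\pi,f$ and $\mathcal Rf$ are moderate. The sequences $\bar To$, $f=r^{>B}-(r-r^\circ)$ and $\mathcal Rf$ are rare. Using $\|d\|^2=\|d-\zeta\|^2+2\langle\zeta,d\rangle-\|\zeta\|^2$, we get
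$$\|x-\hat x\|^2\le\|e^+\|^2+2\langle\zeta,d\rangle-\|\zeta\|^2+(1-2\beta)\bar\tau\|o\|^2+K\Delta.\tag{23}$$

*Step 2: the backward relation.* Identity (15) also holds for $y^\circ,v^\circ$. Since
$$\Phi\bar x_t^\circ+Gy_t^\circ-\bar x_{t-1}^\circ=(\Phi\bar L+G)r_t^\circ,$$
it gives, for $t\ge1$,
$$d_{t-1}-\Phi d_t=g_t+(\Phi\bar L+G)f_t-Gv_t^\circ-A^{-1}w_{t-1}.$$
Since $\zeta_t=\pi_{t+1}-\Phi^\top\pi_t$ and $\pi_0=0$, summation by parts yields
$$\langle\zeta,d\rangle=\pi_N^\top d_{N-1}+\sum_{t=1}^{N-1}\pi_t^\top(d_{t-1}-\Phi d_t).$$
The boundary term has expectation at most $KB^2$. The vector $\pi_t$ is a function of $Y_{t-1}$, so it is independent of $w_{t-1}$. Using $G^\top\pi=\tau s$ and (19), we obtain
$$2\,\mathbb E\langle\zeta,d\rangle\le\mathbb E\big[\alpha\|\pi\|^2-2\tau\langle s,v^\circ\rangle+K\Delta\big]+\frac{\ln M}\eta+KB^2.\tag{24}$$
The unobservable term $\langle s,v^\circ\rangle$ is the bias which the sensor puts in the score.

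*Step 3: the forward relation.* Let $e_0=x_0$ and $e_t=Ae_{t-1}^++w_{t-1}$. Put $v'=v^\circ+s$ and $u=O^{-1/2}(v'-Fe)$. Then $e_t^+=e_t-L(Ce_t+v_t')$, and summing (6) gives
$$\mathbb E\|e^+\|^2\le N\operatorname{tr}(\Omega Q)+K+\tau\,\mathbb E\big[\|v'\|^2-\|u\|^2\big],$$
where
$$\|v'\|^2=\|v\|^2-\|o\|^2+2\langle s,v^\circ\rangle+\|s\|^2.$$

Given $(X_t,Y_{t-1})$, the vectors $e_t$ and $s_t$ are fixed, and $u_t,o_t$ are functions of $v_t$. Apply (10) with
$$\varphi_t=\tfrac12|u_t|^2-\tfrac14|u_t^{>b}|^2+\tfrac\beta2|o_t|^2.$$
The region $|v|\le B$ contributes at most $\sqrt{\det O}\,(1+N^{-2})$ to the integral, by the change of variable from $v_t$ to $u_t$. The region $|v|>B$ contributes at most $N^{-2}$. Hence
$$\mathbb E\big[\|v\|^2-\|u\|^2\big]\le N(2\mathcal D+\ln\det O)+\mathbb E\big[\beta\|o\|^2-\tfrac12\|u^{>b}\|^2\big]+K/N.$$
Lemma 3(c) gives $\tau\le KM\le KN$. Writing $\Theta=\mathcal V(c_j)+2\tau(\mathcal D-c_j)$ and using (7),
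$$\mathbb E\|e^+\|^2\le N\Theta+K+\tau\,\mathbb E\big[2\langle s,v^\circ\rangle+\|s\|^2-(1-\beta)\|o\|^2-\tfrac12\|u^{>b}\|^2\big].\tag{25}$$

*Step 4: cancellation.* Insert (24) and (25) in (23). The terms $\langle s,v^\circ\rangle$ cancel. By (16) and $\tau\ge\bar\tau$,
$$\tau\|s\|^2+\alpha\|\pi\|^2-\|\zeta\|^2\le-\alpha\|\pi\|^2.$$
We are left with
$$\mathbb E\|x-\hat x\|^2\le N\Theta+\frac{\ln M}\eta+KB^2+\mathbb E[K\Delta-S],\tag{26}$$
where
$$S=\alpha\|\pi\|^2+\beta\bar\tau\|o\|^2+\tfrac12\bar\tau\|u^{>b}\|^2.$$

*Step 5: averaging over the thresholds.* Let $\mathcal E=\|v^{>B_0}\|^2+\|r^{>B_0}\|^2$. This quantity is integrable and is the same for all the thresholds. We have
$$e_{t+1}=\tilde Ae_t-ALO^{1/2}u_t+w_t,\qquad v=Fe+O^{1/2}u-s+o,$$
and $r$ is the output of a stable system driven by $w$ and $v$. So $(v,r)$ is the output of a uniformly stable system with inputs $u,w,\pi,o$.

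Split $u$ and $w$ at level $b$. Then $(v,r)$ is the sum of a sequence bounded by $Kb$ and a remainder of squared norm at most $K(S+\|w^{>b}\|^2)$. Take $\nu$ so large that the bound $Kb$ is at most $B_0/2$. Whenever $v_t$ or $r_t$ exceeds $B_0$ in norm, it is then at most twice its remainder. Hence, for each threshold,
$$\mathcal E\le K(S+\|w^{>b}\|^2).$$

On the other hand, the thresholds are dyadic, so $\sum_iB_i\,a\,\mathbf 1\{a>B_i\}\le2a^2\mathbf 1\{a>B_0\}$ for $a\ge0$. The average of $\Delta$ over the thresholds is therefore at most
$$3\mathcal E/\nu+\nu\|w^{>b}\|^2.$$
For $\nu$ large, the last two bounds show that the average of $\mathbb E[K\Delta-S]$ is at most $K\nu$.

Now average (26) and use convexity of the squared error. Since $B_i^2\le16^\nu\ln N$, we obtain (21).

Finally, let $M=N$ and $\mathcal D\le c\le\bar c$. Choose the smallest $c_j\ge c$. By (9), the corresponding term in (21) is at most $\mathcal V(c)+K/N$. The lower bound in Proposition 4 gives (22) for both ambiguity sets, after enlarging $K_\nu$. ∎

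**Corollary 8.** *Condition (12), and hence Theorem 7, holds for every $\bar c>0$ if $A$ has no eigenvalue in the open unit disc. For every plant as in Section 2, it holds for all sufficiently small $\bar c>0$.*

*Proof.* In the first case $\kappa=0$. Take an eigenvector $\xi$ of $A$ and put $e=\xi$, $v=-C\xi$ in (6). Since $|A\xi|_\Omega\ge|\xi|_\Omega$, we get $|\xi|^2\le\bar\tau|C\xi|^2$, so $\bar\tau>0$. The second claim follows from Lemma 3(c). ∎

If the actual mismatch exceeds $\bar c$, the term $j=M$ in (21) still applies. Up to the remainder, ST-RKF then retains the bound that Proposition 4 gives for $\bar T$.

## 7. A limit for stable plants

For a stable plant, two sensors with different tolerances can produce the same output law and require different estimates. Indistinguishable models play a similar role in denoising under channel uncertainty [18]. Let $\Sigma_x=A\Sigma_xA^\top+Q$ and
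$$\kappa_-=\min_{\xi\ne0}\frac{\sum_{k\ge0}|A^k\xi|^2}{\sum_{k\ge0}|CA^k\xi|^2}>0.$$

**Theorem 9.** *Under the assumptions of Section 2, let $A$ be stable. Suppose that a sequence of filters satisfies $\limsup_N\sup_{\mathcal B_N(c)}J_N\le\mathcal V(c)$ for all $c\in[0,\bar c]$. Then $\tau_c\ge\kappa_-$ for all $c\in(0,\bar c)$. In particular, $\bar c\le\operatorname{tr}\Sigma_x/(2\kappa_-)$.*

*Proof.* Fix $c\in(0,\bar c)$. By Lemma 3(c), there is $c'\in(0,c)$ with $\mathcal V(c')<\mathcal V(c)$, and then $\tau_{c'}>0$. Primes refer to $c'$.

Under $\Sigma_c$, write $z=\Lambda u$ and $e=Hu+e^+$, where $\Lambda>0$ and $u\sim\mathcal N(0,I)$ is independent of $e^+$. Then $V+HH^\top=P=AVA^\top+Q$. Thus $H$ determines $V$, and $E:=H-H'\ne0$. Moreover,
$$D=\tfrac12\|\Lambda-CH\|_F^2-\ln\det\Lambda+\tfrac12\Big(\operatorname{tr}(CVC^\top)-m+\ln\frac{\det P}{\det V}\Big).\tag{27}$$

Varying $\Lambda$, symmetrically or not, leaves $P$ and $V$ unchanged. Stationarity of the Lagrangian at $c'$ therefore gives $\Lambda'-\Lambda'^{-1}=CH'$. As a function of $\Lambda>0$, (27) is 1-strongly convex, and its gradient at $\Lambda'$ is $-CE$. Hence its value at $\Lambda'$ is at most $c+\frac12\|CE\|_F^2$.

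Put $H_t=0$ for $t<t_0$ and $H_t=H$ afterwards, and let $\Pi_{t+1}=A(\Pi_t-H_tH_t^\top)A^\top+Q$. For $t\ge t_0$,
$$\Pi_t-P=A^{t-t_0}(\Pi_{t_0}-P)(A^{t-t_0})^\top.$$
Since $\Pi_{t_0}\to\Sigma_x\ge P$ as $t_0\to\infty$, a large $t_0$ ensures $\Pi_t>H_tH_t^\top$ for all $t$. Also, $\Pi_t\to P$. Define $H_t'$ and $\Pi_t'$ likewise, with a common $t_0$. Starting from zero, let
$$\mu_t=A\mu_{t-1}+H_tu_t,\qquad \mu_t'=A\mu_{t-1}'+H_t'u_t,\qquad y_t=CA\mu_{t-1}'+\Lambda'u_t.$$
Model I draws
$$u_t\sim\mathcal N\big(H_t^\top\Pi_t^{-1}(x_t-A\mu_{t-1}),\ I-H_t^\top\Pi_t^{-1}H_t\big),$$
and Model II uses the primed quantities in this draw.

By induction, $u$ is normalized white Gaussian noise in both models. Thus the output laws coincide, and $u_0\ldots u_t$ can be recovered from $Y_t$. The posterior mean is $\mu_t$ in Model I and $\mu_t'$ in Model II. The posterior covariances tend to $V$ and $V'$, respectively.

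The mismatch of Model II tends to $c'$. The hypothesis and continuity of $\mathcal V$ then force $\mathbb E\|\hat x-\mu'\|^2=o(N)$. This depends only on the output law, so under Model I
$$J_N\to\mathcal V(c)+\sum_{k\ge0}\|A^kE\|_F^2.$$
In Model I, $\mathbb E[v_t|Y_{t-1}]=CA(\mu_{t-1}'-\mu_{t-1})$. Its limiting mismatch is the value of (27) at $\Lambda'$, plus $\frac12\sum_{k\ge1}\|CA^kE\|_F^2$. This is at most $c+\sigma$, where $\sigma=\frac12\sum_{k\ge0}\|CA^kE\|_F^2$.

Mix the joint law of Model I, with probability $\epsilon$, and that of the model in Proposition 4 at tolerance $c$. The mixture is an actual model, because $w_t$ remains independent of the past. By convexity of the divergence, its asymptotic mismatch is at most $c+\epsilon\sigma$, which is less than $\bar c$ for small $\epsilon$. Therefore
$$\mathcal V(c)+\epsilon\sum_{k\ge0}\|A^kE\|_F^2\le\mathcal V(c+\epsilon\sigma)\le\mathcal V(c)+2\tau_c\epsilon\sigma,$$
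and $\tau_c\ge\kappa_-$. The last claim follows from $2\tau_cc\le\mathcal V(c)\le\operatorname{tr}\Sigma_x$. ∎

The models in this proof respect the tolerance on average. We do not claim Theorem 9 for the conditional ball.

## 8. Examples

### 8.1 Tracking models

A sampled chain of integrators with position measurements and $Q>0$ is observable and has all its eigenvalues at one. By Corollary 8, ST-RKF solves Problem 1 for every $\bar c$. The same is true for an observable undamped oscillator.

### 8.2 Scalar plants

Let $A=a$ with $0<a\ne1$, $C=1$ and $Q=q$. When $\tau_c>0$, the stationarity condition in Section 7 gives $L=1-\Lambda^{-2}$. The solution of (5) is then parametrized by its gain:
$$V=\frac{q-L^2/(1-L)}{1-a^2},\qquad P=a^2V+q,$$
$$2c=V-L+\ln\frac{(1-L)P}{V},\qquad \frac1{\tau_c}=2\frac{dc}{dV}=a^2+\frac{1-a^2}L-\frac q{PV}.$$

For $a>1$ and $c\to\infty$, we have $L\to1$ and $\mathcal V(c)\sim2c$. As $q\to0$, the Kalman gain and the Kalman error both tend to $1-a^{-2}$. In these limits, the filter tuned for a large tolerance has $a^2/(a^2-1)$ times the Kalman error on the nominal sensor. Under the constant bias $\sqrt{2c}$, the Kalman filter has $(1+1/a)^2$ times the minimax error. For $a=1.05$ these factors are about $10.8$ and $3.8$. For each fixed $q$ and $\bar c$, both ratios tend to one for ST-RKF with $M=N\to\infty$.

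For $a<1$ we have $\kappa=a^{-2}$ and $\kappa_-=1$. The two thresholds on $\tau_c$ approach each other as $a\to1$. With $a=0.9$ and $q=1$, the formulas show that Theorem 7 applies for $\bar c\le0.2$, while Theorem 9 excludes every filter for $\bar c\ge0.56$.

## 9. Conclusion

Under condition (12), an upper bound on the tolerance is enough to reach the minimax error for the true tolerance, with a cumulative overhead of order $\ln^2N$. For observable plants without stable modes the bound is arbitrary. For stable plants, with the tolerance bounding the average divergence, no filter can do this beyond a finite range.

Some questions remain open. The thresholds $\kappa$ and $\kappa_-$ do not coincide, and we have no converse for plants with both stable and non-stable modes. The filter uses the horizon and requires an invertible state matrix. The constant $K_\nu$ given by the proof is exponential in $\nu$, and we have not tested the filter numerically on short records.
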